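# A SHORT PROOF OF KIM'S MAXIMUM PRINCIPLE UNDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of K.-E. Kim's maximum principle, under its original hypotheses. It concerns a Mayer problem with free end points, convex velocity sets, differentiable data and a state constraint satisfying a constraint qualification. If the first order upper estimate for the constraint function is uniform in time near the contact set, one separation argument yields the principle in normal form. Otherwise the published conditions are met by degenerate multipliers, and an example shows that there may be no others.

2020 Mathematics Subject Classification: 49K15.

Key words and phrases: maximum principle, state constraints, Fermat's rule, separation, normality.

## 1. Introduction

Clarke [6] and Vinter and Pappas [12] proved maximum principles for state constrained problems with Lipschitz data, in which the costate satisfies an inclusion. Kim [10, Theorem 3.2] obtained an adjoint equation for data that are differentiable, with possibly discontinuous derivatives. The problem there is

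$$
\begin{array}{ll}
\text{minimize} & \psi(x(T))\\
\text{subject to} & x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. in }[t_0,T],\\
& g(t,x(t))\le 0\quad\text{for all }t\in[t_0,T].
\end{array}
$$

Kim's proof uses a tangency result and seven lemmas. These rest on variational inclusions, continuous selections, Rockafellar's duality for integral functionals and a formula for the polar of the cone of linearized trajectories. Two polar cones are then combined through the duality of closed convex processes.

Theorem 3.2(a) below contains Kim's theorem, with no added hypothesis, and its proof uses none of these tools. One feature of the statement needs attention. The measure multiplier has a density $\nu$ which is allowed to vanish, so the conditions can be met in a degenerate way. For this reason the statement as published has a complete proof of a few lines (Remark 3.3).

We therefore also prove an informative version, Theorem 3.2(b), in which the cost multiplier is $1$ and $\nu=\partial g/\partial x$. It assumes a condition (U): the first order upper estimate for $g$ is uniform in $t$ near the contact set. This uniformity is used tacitly in the proof of [10, Proposition 2.1], and it cannot be omitted. Example 3.4 satisfies every hypothesis of [10], yet that proposition fails and all multipliers are degenerate.

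The method for (b) is classical. Convex variations followed by separation go back to Dubovitskii and Milyutin [7]. We separate in the space of values of the cost and the constraint, as in Gamkrelidze [8], Neustadt [11] and Warga [13]. Cernea and Frankowska [5] use convex linearizations for state constrained inclusions. Blot and Yilmaz [3] treat merely differentiable data with terminal constraints, and (U) is a one-sided form of the equi-differentiability used by Bachir and Blot [2]. Other direct proofs with state constraints are those of Bourdin [4], for $C^1$ data, and Ioffe [9], for Lipschitz data. They allow nonconvex velocity sets, but both use Ekeland's principle and limits of approximate multipliers.

The economy here comes from working with the velocity sets themselves, and not with their tangent cones. Each variation is then realized by mixing two vector fields, so no density argument or polar cone is needed. Separation gives the scalar measure at once. The costate is defined by an ordinary linear equation, and a single test variation gives both the maximum condition and the transversality condition at $t_0$.

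## 2. Statement of problem and preliminaries

Let $I=[t_0,T]$ with $t_0<T$, and let $\mathcal Z$ be a complete separable metric space. The data are
$$
\psi:\mathbf R^n\to\mathbf R,\qquad f:I\times\mathbf R^n\times\mathcal Z\to\mathbf R^n,\qquad g:I\times\mathbf R^n\to\mathbf R,\qquad U:I\rightsquigarrow\mathcal Z .
$$
The following standing assumptions are hypotheses i)–x) of [10], regrouped.

- **(H1)** $\psi$ is differentiable, and $g$ is differentiable in $(t,x)$.
- **(H2)** $f$ is measurable in $t$, differentiable in $x$ and continuous in $u$.
- **(H3)** For some $k\in L^\infty(I)$ and $m\in L^2(I)$, the map $f(t,\cdot,u)$ is $k(t)$-Lipschitz, and $|f(t,x,u)|\le m(t)(1+|x|)$ for $u\in U(t)$.
- **(H4)** $U$ is measurable with nonempty compact values, and every set $f(t,x,U(t))$ is convex.

A *control* is a measurable function $u$ with $u(t)\in U(t)$ a.e. A *trajectory* is an absolutely continuous solution on $I$ of $x'=f(t,x,u(t))$ for some control $u$. It is *admissible* if $g(t,x(t))\le0$ on $I$, and *optimal* if it minimizes $\psi(x(T))$ among admissible trajectories.

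Besides basic integration theory, Carathéodory's existence theorem, Gronwall's lemma and the theorems of Hahn–Banach and Riesz, we use two textbook selection facts [1, Theorems 18.17 and 18.19]. Let $\phi:I\times\mathcal Z\to\mathbf R^d$ be measurable in $t$ and continuous in $u$.

- **(S1)** (Filippov) If $z$ is measurable and $z(t)\in\phi(t,U(t))$ a.e., then $z(t)=\phi(t,u(t))$ a.e. for some control $u$.
- **(S2)** If $d=1$, some control $u$ satisfies $\phi(t,u(t))=\max_{v\in U(t)}\phi(t,v)$ a.e.

Fix an admissible trajectory $\bar x$ with control $\bar u$, and write
$$
a=\nabla\psi(\bar x(T)),\qquad A(t)=\frac{\partial f}{\partial x}(t,\bar x(t),\bar u(t)),\qquad b(t)=\frac{\partial g}{\partial x}(t,\bar x(t)),
$$
$$
\bar g(t)=g(t,\bar x(t)),\qquad S=\{t\in I\mid \bar g(t)=0\},\qquad V(t)=f(t,\bar x(t),U(t))-\bar x'(t).
$$
The matrix $A$ is measurable, as a limit of difference quotients, and $\|A(t)\|\le k(t)$. The set of variations
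$$
W=\{w\in AC(I;\mathbf R^n)\mid w'(t)-A(t)w(t)\in V(t)\ \text{a.e.}\}
$$
is convex by (H4) and contains $0$.

PROPOSITION 2.1. *For every $w\in W$ there are trajectories $x_h$, $0<h\le1$, such that $\|x_h-\bar x-hw\|_\infty=o(h)$ as $h\to0^+$.*

*Proof.* By (S1) there is a control $u$ with $w'=Aw+f(t,\bar x,u)-f(t,\bar x,\bar u)$. The field
$$
f_h(t,x)=(1-h)f(t,x,\bar u(t))+hf(t,x,u(t))
$$
is measurable in $t$ and $k(t)$-Lipschitz in $x$, and $|f_h(t,0)|\le m(t)$. Let $x_h$ be the solution on $I$ of $x'=f_h(t,x)$ with $x_h(t_0)=\bar x(t_0)+hw(t_0)$. It is a trajectory by (H4) and (S1).

The function $y_h=\bar x+hw$ has the same initial value, and
$$
y_h'=f_h(t,\bar x)+hAw=f_h(t,y_h)-hr_h,\qquad\text{where}\quad
r_h=\frac{f_h(t,\bar x+hw)-f_h(t,\bar x)}{h}-Aw .
$$
We have $|r_h|\le2k|w|$. Also $r_h\to0$ a.e., because $f(t,\cdot,\bar u(t))$ is differentiable and the terms containing $u$ contribute at most $hk|w|$. Hence $\|r_h\|_{L^1}\to0$ by dominated convergence. Gronwall's lemma gives
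$$
\|x_h-y_h\|_\infty\le h\,e^{\|k\|_{L^1}}\|r_h\|_{L^1}=o(h).\qquad\square
$$

The next lemma is the usual adjoint identity.

LEMMA 2.2. *Suppose that $b$ is continuous. Let $c\in\mathbf R$, let $\mu$ be a positive Radon measure on $I$, and put $M(t)=\int_{[t_0,t]}b\,d\mu$. Let $p$ be the absolutely continuous solution of the linear equation*
$$
-p'=A^*(p+M),\qquad p(T)=-ca-M(T). \tag{1}
$$
*Then, with $q=p+M$, every $w\in AC(I;\mathbf R^n)$ satisfies*
$$
c\langle a,w(T)\rangle+\int_I\langle b,w\rangle\,d\mu
=-\langle p(t_0),w(t_0)\rangle-\int_I\langle q,w'-Aw\rangle\,dt. \tag{2}
$$

*Proof.* Insert $w(s)=w(T)-\int_s^Tw'\,dt$ in the integral against $\mu$. By Fubini's theorem and (1), the left side of (2) equals
$$
-\langle p(T),w(T)\rangle-\int_I\langle M,w'\rangle\,dt .
$$
Now substitute
$$
\langle p(T),w(T)\rangle=\langle p(t_0),w(t_0)\rangle+\int_I\big(\langle p,w'\rangle-\langle q,Aw\rangle\big)\,dt.\qquad\square
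$$

## 3. Main results

From now on $(\bar x,\bar u)$ is optimal, and we make the remaining assumption of [10, Section 3].

- **(H5)** The function $b$ is continuous, and there are $\bar w\in W^{1,\infty}(I;\mathbf R^n)$ and $\rho>0$ with
$$
\bar w'(t)-A(t)\bar w(t)\in T_{V(t)}(0)\ \text{ a.e.},\qquad \langle b(t),\bar w(t)\rangle\le-\rho\ \text{ on }I.
$$

Here $T_{V(t)}(0)$ is the contingent cone. Since $V(t)$ is convex, it is the closure of $\mathbf R_+V(t)$.

The next condition is *not* a standing assumption.

- **(U)** There is a relatively open set $N\subset I$ containing $S$ such that, uniformly in $t\in N$,
$$
g(t,\bar x(t)+y)\le\bar g(t)+\langle b(t),y\rangle+o(|y|)\qquad\text{as }y\to0 .
$$

If $S=\emptyset$, it holds with $N=\emptyset$. By the mean value theorem, it also holds if $\partial g/\partial x$ is continuous in a neighborhood of $\{(s,\bar x(s))\mid s\in S\}$. It does not force such continuity: consider $g=x+x^2\sin(1/x)$ and $\bar x=0$.

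PROPOSITION 3.1. **(Fermat's rule)** *If (U) holds, no $w\in W$ satisfies both $\langle a,w(T)\rangle<0$ and $\bar g+\langle b,w\rangle<0$ on $I$.*

*Proof.* Suppose that $w$ does, and take $x_h$ from Proposition 2.1. Since $\bar g\le h\bar g$, condition (U) gives, uniformly on $N$,
$$
g(t,x_h(t))\le h\max_I\big(\bar g+\langle b,w\rangle\big)+o(h).
$$
The right side is negative for small $h$. On the compact set $I\setminus N$, the functions $g(t,x_h(t))$ converge uniformly to the continuous negative function $\bar g$. Thus $x_h$ is admissible for small $h$. But
$$
\psi(x_h(T))=\psi(\bar x(T))+h\langle a,w(T)\rangle+o(h)<\psi(\bar x(T))
$$
for small $h$, contradicting optimality. $\square$

THEOREM 3.2. *Assume (H1)–(H5), and let $(\bar x,\bar u)$ be optimal.*

**(a)** *There are $c\in\{0,1\}$, a positive (possibly zero) Radon measure $\mu$, a measurable function $\nu$ and an absolutely continuous function $p$ such that, with $q(t)=p(t)+\int_{[t_0,t]}\nu\,d\mu$:*

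i) $-p'(t)=A(t)^*q(t)$ *a.e.;*

ii) $\max_{u\in U(t)}\langle q(t),f(t,\bar x(t),u)\rangle=\langle q(t),f(t,\bar x(t),\bar u(t))\rangle$ *a.e.;*

iii) $\nu(t)\in\mathbf R_+b(t)$ *for $\mu$-a.e. $t\in S$, and $\nu(t)=0$ for $\mu$-a.e. $t\notin S$;*

iv) $q(T)=-c\nabla\psi(\bar x(T))$;

v) $c+\|\mu\|>0$;

vi) $\operatorname{supp}\mu\subset S$;

vii) $p(t_0)=0$.

**(b)** *If (U) also holds, one can take $c=1$ and $\nu=b$.*

Conditions i)–vi) are the conclusion of [10, Theorem 3.2].

*Proof.* **Case 1: (U) holds.** By Proposition 3.1, the convex set
$$
K=\big\{\big(\langle a,w(T)\rangle,\ \bar g+\langle b,w\rangle\big)\ \big|\ w\in W\big\}\subset\mathbf R\times C(I)
$$
does not meet the open convex cone $\{(r,\varphi)\mid r<0,\ \varphi<0\text{ on }I\}$. Hence some nonzero continuous linear functional is nonpositive on the cone and nonnegative on $K$. By the Riesz theorem it is given by a number $c\ge0$ and a positive Radon measure $\mu$. These satisfy v) and
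$$
c\langle a,w(T)\rangle+\int_I\big(\bar g+\langle b,w\rangle\big)\,d\mu\ge0\qquad\forall w\in W. \tag{3}
$$
Since $\bar g\le0$, the choice $w=0$ shows that $\bar g=0$ $\mu$-a.e. This gives vi), and then $\nu=b$ satisfies iii).

Define $p$ by (1), so that i) and iv) hold. By (2), inequality (3) becomes
$$
\langle p(t_0),w(t_0)\rangle+\int_I\langle q,w'-Aw\rangle\,dt\le0\qquad\forall w\in W.
$$
By (S2), choose a control $u$ that maximizes $\langle q(t),f(t,\bar x(t),\cdot)\rangle$ over $U(t)$ a.e. Take for $w$ the solution of $w'=Aw+f(t,\bar x,u)-\bar x'$ with $w(t_0)=p(t_0)$. We obtain
$$
|p(t_0)|^2+\int_I\max_{v\in V(t)}\langle q(t),v\rangle\,dt\le0 .
$$
The integrand is nonnegative because $0\in V(t)$. So $p(t_0)=0$ and the integrand vanishes a.e. These are vii) and ii).

By ii), the form $\langle q(t),\cdot\rangle$ is nonpositive on $V(t)$, and hence on $T_{V(t)}(0)$, for a.e. $t$. The right side of (2) is therefore nonnegative for $w=\bar w$, and (H5) yields
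$$
c\langle a,\bar w(T)\rangle\ge\rho\|\mu\|.
$$
Together with v), this forces $c>0$. Dividing $c$, $\mu$ and $p$ by $c$ proves (b), and also (a) in this case.

**Case 2: (U) fails.** Then $S$ contains a point $s$. The choice $c=0$, $\mu=\delta_s$, $\nu=0$, $p=0$ satisfies i)–vii). $\square$

REMARK 3.3. Part (a) alone has the following proof, which uses none of the preceding results.

If $S\neq\emptyset$, pick $s\in S$ and take $c=0$, $\mu=\delta_s$, $\nu=0$, $p=0$. If $S=\emptyset$, let $x_z$ solve $x'=f(t,x,\bar u(t))$ with $x_z(T)=z$. Gronwall's lemma gives $\|x_z-\bar x\|_\infty\le e^{\|k\|_{L^1}}|z-\bar x(T)|$. Since $g$ is continuous and $\max_I\bar g<0$, the trajectory $x_z$ is admissible for all $z$ near $\bar x(T)$. So $\bar x(T)$ is a local minimizer of $\psi$, and $a=0$. Take $c=1$, $\mu=0$, $\nu=0$, $p=0$.

The multipliers of Case 2 carry no information about $\bar u$. The following example shows that, under (H1)–(H5) alone, they may be the only ones.

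EXAMPLE 3.4. Let $n=1$, $I=[-1,0]$, $\mathcal Z=U(t)=[-1,1]$, $f(t,x,u)=u$ and $\psi(x)=x$. Put
$$
g(t,x)=x+x^2-t^2+\frac{4t^2x^2}{x^2+t^4},\qquad g(0,0)=0 .
$$

*The hypotheses hold.* The function $g$ is smooth away from the origin. The fraction lies between $0$ and $4t^2$, so $g=x+O(t^2+x^2)$ is differentiable at the origin too. Thus (H1)–(H4) hold. For $\bar x=0$ and $\bar u=0$ we have $\bar g(t)=-t^2$, $S=\{0\}$, $A=0$ and $b=1$. So $\bar x$ is admissible, and (H5) holds with $\bar w=-1$ and $\rho=1$.

*The pair $(\bar x,\bar u)$ is optimal.* Direct substitution gives
$$
g(-1,x)\ge1\quad\text{for }x\le-1,\qquad g(t,-t^2)=t^4>0\quad\text{for }t<0 .
$$
An admissible trajectory therefore starts above the curve $x=-t^2$ and cannot meet it before time $0$. Hence $x(0)\ge0=\bar x(0)$.

*All multipliers are degenerate.* Let $(c,\mu,\nu,p)$ satisfy i)–vi). By vi), $\mu=\alpha\delta_0$ with $\alpha\ge0$. By i), $p$ is constant, and ii) gives $p=0$. Then iv) reads $\alpha\nu(0)=-c$, while iii) gives $\alpha\nu(0)\ge0$. So $c=0$, and v) gives $\alpha>0$, whence $\nu(0)=0$. Up to scaling and the values of $\nu$ on a $\mu$-null set, these are the multipliers of Case 2.

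Thus neither $c=1$ nor $\nu=b$ can be required in part (a). Finally, $g(0,x)=x+x^2$ forces $x(0)\le0$, so the set of end points of admissible trajectories is $\{0\}$. Its contingent cone does not contain $\bar w(0)=-1$. Hence [10, Proposition 2.1] needs an additional assumption such as (U), although [10, Theorem 3.2] is true as stated.

## References

[1] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, Berlin, 2006.

[2] M. Bachir and J. Blot, *Lagrange multipliers in locally convex spaces*, arXiv:2305.06736.

[3] J. Blot and H. Yilmaz, *On the proof of Michel of the maximum Pontryagin principle*, arXiv:1904.01254.

[4] L. Bourdin, *Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle*, arXiv:1604.04051.

[5] A. Cernea and H. Frankowska, *A connection between the maximum principle and dynamic programming for constrained control problems*, SIAM J. Control Optim. **44** (2005), 673–703.

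[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[7] A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, Zh. Vychisl. Mat. Mat. Fiz. **5** (1965), 395–453.

[8] R. V. Gamkrelidze, *On some extremal problems in the theory of differential equations with applications to the theory of optimal control*, SIAM J. Control **3** (1965), 106–128.

[9] A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647.

[10] K.-E. Kim, *Necessary conditions for optimal control problem under state constraints*, J. Korean Math. Soc. **42** (2005), no. 1, 17–35.

[11] L. W. Neustadt, *An abstract variational theory with applications to a broad class of optimization problems. I. General theory*, SIAM J. Control **4** (1966), 505–527.

[12] R. B. Vinter and G. Pappas, *A maximum principle for nonsmooth optimal-control problems with state constraints*, J. Math. Anal. Appl. **89** (1982), 212–232.

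[13] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
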